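# Spectral Risk Measures, and the Number of Expected Disutility Problems Needed to Minimize Them in Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral risk measure is an infimum of expected disutilities, so it can be minimized by solving ordinary expected disutility problems repeatedly. This article determines, up to logarithmic factors, how many of them a deterministic method has to solve. The program is assumed convex, the losses lie in $[0,1]$, the spectrum is in $L^p$ for some $p>1$, and only calls to an exact solver are counted. Let $\Delta_m$ be the error of the best approximation of the risk measure by a spectrum with $m$ steps. The number of calls needed for accuracy $\varepsilon$ is then, up to these factors, the least $m$ with $\Delta_m\le m\varepsilon$. If the derivative of the spectrum is positive on a set of positive measure, this is of order $\varepsilon^{-1/3}$, although approximating the risk measure takes of order $\varepsilon^{-1/2}$ steps.

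## 1 Introduction

Spectral risk measures go back to Acerbi [1]. They are mixtures of the Average Value-at-Risk, whose use in optimization rests on the minimization formula of Rockafellar and Uryasev [17]. Pichler [15] extended that formula to general spectra by writing the risk measure as an infimum of expectations $\mathbb E f(Y)$ over convex functions $f$. A single auxiliary number is thereby replaced by a whole function, and [15] proposes step approximations of the spectrum to make the search finite-dimensional.

The formula splits risk minimization into an *inner* problem, in which $f$ is fixed, and an *outer* search for $f$. The inner problem has an expectation as its objective, so that existing solvers, dynamic programming among them, apply. Bäuerle and Glauner [2] use this splitting for Markov decision processes, without convexity, and reduce the outer search to a global optimization in $O(1/\varepsilon)$ variables. Miller and Yang [11] treat convex control problems with finitely many auxiliary variables by smoothing and gradient descent.

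We ask what the enlarged search costs: *how many inner problems have to be solved?* We know of no earlier answer.

For convex programs there is a natural guess. Let $\Delta_m$ be the error of the best spectrum with $m$ steps. One chooses $m$ with $\Delta_m\le\varepsilon$ and runs a cutting plane method on the $m$ auxiliary numbers. For a smooth, strictly increasing spectrum this takes about $\varepsilon^{-1/2}$ inner problems, which is the best bound we know to follow from existing methods.

The guess is not optimal. For convex programs with losses in $[0,1]$, deterministic methods, and every spectrum in $L^p$ with $p>1$, we show that the answer is
$$\min\{m:\ \Delta_m\le m\,\varepsilon\},$$
up to powers of $\log(1/\varepsilon)$. Thus about $m$ inner problems give an error $m$ times smaller than that of $m$ steps, and no deterministic method does substantially better. For the Gini, exponential, Wang and proportional hazard spectra the answer is $\varepsilon^{-1/3}$.

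The upper bound uses smoothing [14] and the scheme of accelerated level methods [6]. Such methods were recently combined with stable centers to exploit the geometry of the domain [7, 9], and centroids of inflated bodies appear in [3]. The new difficulty is that the affordable amount of smoothing depends on the unknown optimal distribution, so it has to be learned along with the solution. The lower bound uses a resisting oracle [13], as do the bounds for smooth and proximal oracles in [4, 20]. Here the oracle has to resist every convex disutility function, including those with kinks and flat parts.

Section 2 fixes the model. The lower bound is proved in Section 3, and the upper bound, with the resulting characterization, in Section 4. Section 5 gives the rates for particular spectra. Two auxiliary lemmas are proved in the Appendix.

## 2 Spectral Risk Measures and Inner Problems

Random variables represent losses, and logarithms are natural unless a base is shown.

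**Definition 1 (Spectral risk measure).** A *spectrum* is a non-decreasing probability density $\sigma$ on $(0,1)$. Its *spectral risk measure* and its *distortion* are
$$\mathcal R_\sigma(Y)=\int_0^1F_Y^{-1}(u)\,\sigma(u)\,du,\qquad g(t)=g_\sigma(t)=\int_{1-t}^1\sigma(u)\,du .$$

The function $g$ is concave, and
$$\mathcal R_\sigma(Y)=\int_0^1 g\big(P(Y>y)\big)\,dy\qquad(0\le Y\le1).\tag{1}$$
Kusuoka's representation [5] builds the law invariant coherent risk measures from these functionals. Our starting point is the following formula.

**Theorem 2 (Infimum representation).** For bounded $Y$,
$$\mathcal R_\sigma(Y)=\inf\Big\{\mathbb E f(Y):\ \int_0^1f^*(\sigma(u))\,du\le0\Big\},$$
where $f$ runs through the convex non-decreasing functions and $f^*$ is the convex conjugate.

*Proof.* See [15]. ∎

The theorem motivates the model. Our proofs need only its classical special case [17]: for $0\le Y\le 1$, $0\le\beta\le1$ and all real $q$,
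$$L_Y(\beta):=\int_0^1\min\{P(Y>y),\beta\}\,dy\ \le\ \mathbb E(Y-q)_++\beta q .\tag{2}$$

**Definition 3 (Convex program, solver).** A *convex program* consists of a convex set $\mathbb X$ of decisions in a vector space, and of losses $Y_x$ with values in $[0,1]$ that are pointwise convex in $x\in\mathbb X$. For a convex non-decreasing $f:\mathbb R\to\mathbb R$ the *inner problem* is
$$\text{minimize }\ \mathbb E f(Y_x)\quad\text{subject to }x\in\mathbb X .$$
We assume that these minima are attained. A *call* to the solver with the function $f$ returns a minimizer $x$ together with $Y_x$.

**Definition 4 (Number of calls).** $N_\sigma(\varepsilon)$ is the least number of calls with which a deterministic method finds $\hat x\in\mathbb X$ such that
$$\mathcal R_\sigma(Y_{\hat x})\le\inf_{x\in\mathbb X}\mathcal R_\sigma(Y_x)+\varepsilon,$$
for every convex program and every choice of minimizers by the solver. The method knows $\sigma$ and $\varepsilon$. It learns about the program only through its calls.

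After rescaling, the model covers portfolio selection and convex multistage programs with bounded losses. In the latter case the decisions are policies. No bound on the dimension of $\mathbb X$ is imposed.

**Definition 5 (Step error).** Let
$$\Delta_m=\inf_\tau\|g_\sigma-g_\tau\|_\infty,\qquad n_\sigma(\varepsilon)=\min\{m\ge1:\ \Delta_m\le m\varepsilon\},$$
where $\tau$ runs through the spectra with at most $m$ values.

By (1), $\|g_\sigma-g_\tau\|_\infty$ is the largest difference between $\mathcal R_\sigma$ and $\mathcal R_\tau$ on losses in $[0,1]$. The sequence $\Delta_m\le1$ is non-increasing, so $n_\sigma(\varepsilon)\le\lceil1/\varepsilon\rceil$.

*Remark 6.* The *gap* of a concave function on an interval is its largest vertical distance from its chord. The gap of $g$ grows with the interval and is continuous in the endpoints. We use two elementary facts.

1. If $[0,1]$ is divided into $m$ intervals on which $g$ has gap at most $\eta$, then $\Delta_m\le\eta$, by linear interpolation.
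2. A concave function that is within $\eta$ of an affine function on an interval has gap at most $2\eta$ there.

## 3 Lower Bound on the Number of Inner Problems

The first result holds for every spectrum.

**Theorem 7 (Lower bound).** Let $k\ge1$. Every deterministic method that makes at most $k$ calls and always returns a feasible decision has, on some convex program, an error of at least
$$\frac{\Delta_{4k+1}}{2^{14}\,k\log(8k)} .$$

*Remark 8.* The loss constructed below consists of $4k$ small uniform pieces, each with a position $v_j$ and a spread $s_j$, and of one constant piece. An answer with large spreads reveals nothing about the optimal positions. If the spreads are small, then $f$ or the boundary of the domain holds the pieces in place, and the answer reveals only one new constraint.

*Proof of Theorem 7.* Assume $\Delta_{4k+1}>0$ and put
$$M=4k,\quad \eta=\tfrac23\Delta_{M+1},\quad \delta=\frac1{1024\,k\log(8k)},\quad \kappa=\log\frac1\delta,\quad \lambda=\frac1{\sqrt{512\,\kappa k}} .$$
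Then $1\le\kappa\le16\log(8k)$ and $\lambda\le1/8$. On $\mathbb R^M$ we write $\langle z,v\rangle=\frac1M\sum z_jv_j$ and $\|v\|=\frac1M\sum|v_j|$.

*The intervals.* Starting at $0$, cut off intervals on which $g$ has gap exactly $\eta$, as long as the remaining interval has a larger gap. Since $\Delta_{M+1}>\eta$, Remark 6 shows that this does not stop within $M$ cuts. The first $M$ cuts therefore divide $[0,1]$ into $M+1$ intervals of gap at least $\eta$. Name them $I_0,\dots,I_M$, in an order such that $\pi_j=\int_{I_j}g'$ is largest for $j=0$.

Let $U_j$ be the affine function on $I_j$ that decreases from $1$ to $-1$. Integration by parts and concavity give
$$\vartheta_j:=\int_{I_j}U_j\,g'=\frac2{|I_j|}\int_{I_j}(g-\text{chord})\ \ge\ \eta .$$
Hence $\eta\le\vartheta_j\le\pi_j\le\pi_0$.

*The losses.* Define
$$\mathcal P=\{(v,s)\in\mathbb R^{2M}:\ s_j\ge\delta,\ |v_j|+s_j\le1\text{ for all }j\},$$
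$$\mathbb X_0=\{x=(v,s,w):\ (v,s)\in\mathcal P,\ \tfrac14\|s\|\le w\le1\},$$
and the convex functions
$$\chi(s)=\frac1{4\kappa M}\sum_{j}\Big(s_j\log\frac{s_j}\delta-s_j+\delta\Big),$$
$$T(x)=\frac1{\pi_0}\Big(\eta M\big(w+\chi(s)\big)-\sum_{j=1}^M(\pi_jv_j+\vartheta_js_j)\Big).$$
On $\mathbb X_0$ we have $0\le M\partial_j\chi\le\frac14$, $0\le\chi\le\frac14$ and $|T|\le3M$.

Divide the range $[0,1]$ into windows with centers $c_j$. The window for $j=0$ has length $3/4$, the others have length $1/(4M)$, and their order is opposite to that of the intervals $I_j$. On the sample space $[0,1]$ with Lebesgue measure put
$$Y_x=c_j+\frac{v_j+s_jU_j}{8M}\ \text{ on }I_j\ (j\ge1),\qquad Y_x=c_0+\frac{T(x)}{8M}\ \text{ on }I_0 .$$
This loss is convex in $x$. Each piece stays in its window, so $Y_x$ is a non-increasing function with values in $[0,1]$. Consequently
$$\mathcal R_\sigma(Y_x)=\int_0^1Y_x\,g'=\text{const}+\frac\eta8\big(w+\chi(s)\big).\tag{3}$$

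*The answers.* We may assume that exactly $k$ calls are made. Put $l_i=\delta\big(2-\frac{i-1}k\big)$. At the $i$-th call we choose a vector $z_i\in[-1,1]^M$ and set
$$\mathbb X_i=\mathbb X_{i-1}\cap\{w\ge l_i+\lambda\langle z_i,v\rangle\}.$$
We then return a minimizer $x^i=(v^i,s^i,w^i)$ over $\mathbb X_i$ that satisfies
$$w^i\ge l_{i+1}.\tag{4}$$

To do so, let $f$ be the function of the $i$-th call and $O(x)=\mathbb Ef(Y_x)$. Let $x=(v,s,w)$ minimize $O$ over $\mathbb A=\mathbb X_{i-1}\cap\{w\ge l_i\}$. Intersect $[-1,1]^M$ with the orthogonal complement of
$$v,\quad v^1,\dots,v^{i-1},\quad z_1,\dots,z_{i-1},$$
and take a vertex $z_i$ of this polytope. At least $M-2k$ of its coordinates are $\pm1$, so $\langle z_i,z_i\rangle\ge\frac12$.

Following [18], choose the sign of $z_i$ to minimize $\sum_j\cosh\big(t(z_1+\dots+z_i)_j\big)$, where $t=\sqrt{2\log(2M)/k}$. Averaging over the two signs shows that this sum grows by a factor of at most $e^{t^2/2}$ per call. In the end, therefore,
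$$\|z_1+\dots+z_k\|_\infty\le b:=\sqrt{2k\log(8k)} .\tag{5}$$

The point $x$ lies in $\mathbb X_i$. If it minimizes $O$ there, we return it, and (4) holds. Otherwise we return a minimizer $x'=(v',s',w')$ over $\mathbb X_i$. Then $O(x')<O(x)$, and the optimality of $x$ in $\mathbb A$ and convexity force $w'<l_i=w$. We have to bound $l_i-w'$.

*Stability of the answer.* The contributions of $I_1,\dots,I_M$ to $O$ are differentiable, because $s_j>0$. By the optimality condition at $x$, we can replace $f$ in the contribution of $I_0$ by a supporting line at $c_0+T(x)/(8M)$ in such a way that $x$ still minimizes over $\mathbb A$. The new objective is still smaller at $x'$ than at $x$. The slope of the line is positive, for otherwise $(v',s',l_i)\in\mathbb A$ would be better than $x$.

Up to a positive factor and a constant, the new objective is thus $w+\Theta(v,s)$, where
$$\Theta(v,s)=\chi(s)+\frac1M\sum_j\Big(\mathbb E\varphi_j(v_j+s_jU)-\frac{\vartheta_j}\eta s_j\Big).$$
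Here the $\varphi_j:\mathbb R\to\mathbb R$ are convex and $U$ is uniform on $[-1,1]$.

The lower bounds on $w$ that define $\mathbb A$ are affine functions on $\mathcal P$ with values below $1$. So $(v,s)$ minimizes the sum of $\Theta$ and their maximum over $\mathcal P$. Hence it also minimizes $\Theta+a$, for some convex combination $a$ of the active bounds. We have $a(v,s)=l_i$ and $a(v',s')\le l_i$, so
$$(\Theta+a)(v',s')-(\Theta+a)(v,s)\le\Theta(v',s')-\Theta(v,s)<l_i-w' .\tag{6}$$

Now replace $\chi$ in $\Theta+a$ by its tangent at $s$. The point $(v,s)$ remains a minimizer. The function becomes an average over $j$ of functions of the form treated in Lemma 14 of the Appendix, with coefficients
$$c=\vartheta_j/\eta-M\partial_j\chi(s)-M\partial_{s_j}a\ \ge\ 1-\tfrac14-\tfrac14=\tfrac12 .$$
Put $t_j=|s_j'-s_j|$, $r_j=(|v_j'-v_j|-t_j)_+$ and $Z=\|r\|+\|t\|$. Inequality (6), Lemma 14 and Taylor's formula for $\chi$ give
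$$l_i-w'\ \ge\ \frac1M\sum_j\Big(\frac{r_j^2}{16s_j+4r_j}+\frac{t_j^2}{8\kappa(s_j+s_j')}\Big)\ \ge\ \frac{Z^2}{256\kappa\delta+4Z}.$$
The last step uses the Cauchy–Schwarz inequality and $\|s\|,\|s'\|\le4l_i\le8\delta$.

On the other hand, $x'\in\mathbb X_i$ and $\langle z_i,v\rangle=0$ imply
$$l_i-w'\le\lambda\langle z_i,v-v'\rangle\le\lambda Z .$$
Since $\lambda\le1/8$, the two estimates give $Z\le512\lambda\kappa\delta$. Thus $l_i-w'\le512\lambda^2\kappa\delta=\delta/k$, which proves (4).

*Conclusion.* The vectors $z_{i+1},\dots,z_k$ are orthogonal to $v^i$. By (4), all answers therefore lie in $\mathbb X_k$. They are correct answers both for the feasible set $\mathbb X_k$ and for the feasible set $\operatorname{conv}\{x^1,\dots,x^k\}$. The output has to be feasible for the latter, so its last coordinate is at least $l_{k+1}=\delta$.

Now take
$$v^*=-\frac{z_1+\dots+z_k}{2b},\qquad s_j^*=\delta,\qquad w^*=\frac\delta4 .$$
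This point is in $\mathbb X_0$ by (5). It is in $\mathbb X_k$, because $\lambda/(8b)\ge\delta$ and hence
$$l_i+\lambda\langle z_i,v^*\rangle\le2\delta-\frac\lambda{4b}\le0 .$$
Since $\chi(s^*)=0$, formula (3) shows that the error on $\mathbb X_k$ is at least $\frac\eta8\cdot\frac{3\delta}4=\Delta_{4k+1}\,\delta/16$. This is the assertion. ∎

## 4 Upper Bound on the Number of Inner Problems

The bound of Theorem 7 is smaller than the step error by about a factor $k$. The next theorem shows that this factor can really be gained. Auxiliary symbols from Section 3 are given new meanings here.

**Theorem 9 (Upper bound).** Let $0<\varepsilon\le1/3$, and let $\Lambda\ge1$ satisfy $\int_0^1(\sigma-\Lambda)_+\le\varepsilon$. Then, with an absolute constant $C$,
$$N_\sigma(8\varepsilon)\le C\,n_\sigma(\varepsilon)\log^4(\Lambda/\varepsilon).$$
The method uses only the laws of the returned losses, and its output is one of the returned decisions.

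Together the two theorems give the main result.

**Corollary 10 (Number of inner problems).** Let $\sigma\in L^p$ for some $p>1$, and let $0<\varepsilon\le1/2$. Then
$$c\,\frac{n_\sigma(\varepsilon)}{\log(2n_\sigma(\varepsilon))}\ \le\ N_\sigma(\varepsilon)\ \le\ C'\,n_\sigma(\varepsilon)\log^4\frac1\varepsilon,$$
where $c>0$ is absolute and $C'$ depends only on $p$ and $\|\sigma\|_p$.

*Proof of Corollary 10.* For the upper bound apply Theorem 9 to $\varepsilon/8$. Monotonicity of $\Delta_m$ gives $n_\sigma(\varepsilon/8)\le8n_\sigma(\varepsilon)$. Since $\int(\sigma-\Lambda)_+\le\|\sigma\|_p^p\Lambda^{1-p}$, we can take $\Lambda$ polynomial in $1/\varepsilon$.

For the lower bound let $k=N_\sigma(\varepsilon)\ge1$ and $m=\lceil2^{14}k\log(8k)\rceil$. Theorem 7 gives $\Delta_m\le\Delta_{4k+1}\le m\varepsilon$. Hence $n_\sigma(\varepsilon)\le m$, which implies the claim. ∎

*Remark 11.* The method groups the quantiles of an optimal loss into blocks. The ends of the blocks are few, and they are found by cutting planes. The quantiles inside the blocks are many, and they are found by an accelerated method, which needs smoothing. Smoothing is affordable only in proportion to the unknown length of each block. Lemma 15 of the Appendix performs both searches at once and keeps the guessed lengths large enough.

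*Proof of Theorem 9.* Write $n=n_\sigma(\varepsilon)$.

*Discretization.* Let $\beta(z)$ be the measure of $\{\sigma>z\}$, so that $g(t)=\int_0^\infty\min\{t,\beta(z)\}\,dz$. Put $r=\lceil\Lambda/\varepsilon\rceil\ge3$, $\beta_i=\beta(i\varepsilon)$ and
$$\tilde g(t)=\varepsilon\sum_{i=1}^r\min\{t,\beta_i\},\qquad\rho(Y)=\sum_{i=1}^rL_Y(\beta_i).$$
Since $\beta$ is non-increasing, $0\le g-\tilde g\le2\varepsilon$. By (1), $0\le\mathcal R_\sigma-\varepsilon\rho\le2\varepsilon$. It therefore suffices to minimize $\rho$ up to an error of $6$.

Since $\Delta_n\le n\varepsilon$, the function $\tilde g$ is within $(n+3)\varepsilon\le4n\varepsilon$ of a function with at most $n$ affine pieces. On each such piece $I$ its gap is at most $8n\varepsilon$. Evaluating at the midpoint of $I$ gives
$$\sum_{\beta_i\in I}\operatorname{dist}(\beta_i,\partial I)\le16n .$$
Cut $I$ at its midpoint, and cut each half at the distances $1/r,2/r,4/r,\dots$ from its outer endpoint. The length of each part is at most $1/r$, or at most the distance of the part from $\partial I$.

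Grouping the $\beta_i$ by these parts divides $\{1,\dots,r\}$ into $J\le2n(\log_2r+1)$ nonempty consecutive blocks $\mathcal B_j$ with
$$|\beta_i-\beta_{i'}|\le w_j:=\frac\eta{|\mathcal B_j|}\quad(i,i'\in\mathcal B_j),\qquad\eta:=16n.\tag{7}$$
Whenever $i$ and $j$ occur together, $j$ denotes the block of $i$.

*The search space.* Let $\mathcal Q$ be the set of non-decreasing sequences
$$\xi=\big(a_1,(q_i)_{i\in\mathcal B_1},b_1,\ \dots,\ a_J,(q_i)_{i\in\mathcal B_J},b_J\big)\in[0,1]^{2J+r}.$$
Put $d_j=b_j-a_j$, so that $\sum_jd_j\le1$.

For the analysis fix any $x^*\in\mathbb X$. Write $Y^*=Y_{x^*}$, $\rho^*=\rho(Y^*)$ and $L=L_{Y^*}$. Let $q_i^*$ be the measure of $\{y\in[0,1]:P(Y^*>y)>\beta_i\}$, which is the right derivative of the concave function $L$ at $\beta_i$. Let $a_j^*$ and $b_j^*$ be the first and last $q_i^*$ in block $j$. This defines a point $\xi^*\in\mathcal Q$.

*The disutility functions.* Let $V$ have density $\frac12e^{-|v|}$ and be independent of all losses. For $z=(u,h)\in\mathbb R^r\times[0,\infty)^J$ put
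$$f_z(y)=\sum_i\big(\mathbb E(y-u_i-h_jV)_++\beta_iu_i\big),\qquad\Phi(x;z)=\mathbb Ef_z(Y_x).$$
The function $f_z$ is convex and non-decreasing, and $\Phi(x;z)\ge\rho(Y_x)$ by (2). Set
$$\theta=\frac1{4\eta},\qquad\alpha=\frac1{2\eta},\qquad\kappa=\log r,$$
and define a linear map $T\xi=(u^\xi,h^\xi)$ by
$$u_i^\xi=(1-\theta)q_i+\theta\,\frac{a_j+b_j}2,\qquad h_j^\xi=\frac{\theta d_j}{2\kappa}.$$

The effect of a single call is as follows.

**Lemma 12.** Let $\bar x\in\mathbb X$, $\bar z\in\mathbb R^r\times(0,\infty)^J$ and $\xi\in\mathcal Q$. Put $z=(u,h)=(1-\alpha)\bar z+\alpha T\xi$, and let $x$ be the answer to the call $f_z$. From the law of $Y_x$ one can compute $u^+\in\mathbb R^r$ and a linear form $\lambda$, with $|\lambda|\le2r$ on $\mathcal Q$, such that
$$\Phi(x;u^+,h)\le(1-\alpha)\Phi(\bar x;\bar z)+\alpha\big(\rho^*+2+\lambda(\xi^*-\xi)\big)-\sum_i\frac{h_j\gamma_i^2}{112\,w_j}.\tag{8}$$
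Here $\gamma_i$ is the coefficient of $q_i$ in $\lambda$.

*Proof.* Let $Y=Y_x$, $E_i=\{Y>u_i+h_jV\}$ and $D_i=P(E_i\mid V)-\beta_i\in[-1,1]$. Define
$$G_i=\mathbb ED_i,\quad W_i=\mathbb E|D_i|>0,\quad A_i=\mathbb E(D_i-w_j)_+,\quad B_i=\mathbb E(-D_i-w_j)_+ .$$

(a) *Linearization.* The function
$$\ell(x';z')=\sum_i\Big(\mathbb E[\mathbf 1_{E_i}Y_{x'}]-\mathbb E[(u_i'+h_j'V)D_i]\Big)$$
arises from $\Phi$ when each positive part $(\cdot)_+$ is replaced by $\mathbf 1_{E_i}\cdot(\cdot)$. Thus $\ell\le\Phi$, with equality at $(x;z)$.

Optimality of $x$ and convexity of the losses give $\mathbb Ef_z(Y)\le\mathbb Ef_z\big(Y+t(Y_{x'}-Y)\big)$ for $0\le t\le1$. Differentiation at $t=0$ shows that $x$ minimizes $x'\mapsto\sum_i\mathbb E[\mathbf 1_{E_i}Y_{x'}]$. Therefore
$$\Phi(x;z)\le(1-\alpha)\Phi(\bar x;\bar z)+\alpha\,\ell(x^*;T\xi).\tag{9}$$

(b) *The two terms of $\ell(x^*;T\xi)$.* Conditionally on $V$ we have $\mathbb E[\mathbf 1_{E_i}Y^*\mid V]\le L(\beta_i+D_i)$. By (7), the slope of $L$ is at most $a_j^*$ to the right of $\beta_i+w_j$, and at least $b_j^*$ to the left of $\beta_i-w_j$. Hence
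$$\mathbb E[\mathbf 1_{E_i}Y^*]\le L(\beta_i)+q_i^*G_i-(q_i^*-a_j^*)A_i-(b_j^*-q_i^*)B_i.\tag{10}$$
Next, $\mathbb E[VD_i]\ge-\kappa W_i-\mathbb E(|V|-\kappa)_+=-\kappa W_i-1/r$. By the definition of $T$,
$$\begin{aligned}\mathbb E[(u_i^\xi+h_j^\xi V)D_i]&\ge q_iG_i-\theta(q_i-a_j)\,\mathbb E(D_i)_+-\theta(b_j-q_i)\,\mathbb E(-D_i)_+-\tfrac1r\\&\ge q_iG_i-\theta(q_i-a_j)(A_i+w_j)-\theta(b_j-q_i)(B_i+w_j)-\tfrac1r .\end{aligned}\tag{11}$$

(c) *The linear form.* We drop the indices and choose $A'\in[0,A]$ and $B'\in[0,B]$ such that, with $\gamma=G-A'+B'$,
$$\theta A\le A'+3\theta w,\qquad\theta B\le B'+3\theta w,\qquad\frac{\gamma^2}w\le28\,\frac{G^2}W.\tag{12}$$
Note that $|G-A+B|\le w$ and $W\le A+B+w$. Put $\mu=\max\{A,B\}$.

- If $\mu\le3w$, take $A'=B'=0$. Then $\gamma=G$ and $W\le7w$.
- If $\mu>3w$ and $|G|\ge\mu/6$, take $A'=A$ and $B'=B$. Then $|\gamma|\le w$ and $G^2/W\ge\mu/84\ge w/28$.
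- If $\mu>3w$ and $|G|<\mu/6$, then $|A-B|<\mu/2$, so both $A$ and $B$ exceed $\mu/2$. Take $A'=\mu/3+G/2$ and $B'=\mu/3-G/2$. These lie in $[\mu/4,\mu/2]$, and $\gamma=0$.

Since $\theta\le1/4$, the conditions (12) hold in each case. Define
$$\lambda(\xi')=\sum_i\big(q_i'G_i-(q_i'-a_j')A_i'-(b_j'-q_i')B_i'\big).$$
On $\mathcal Q$ each summand is at most $2$ in absolute value. From (10)–(12),
$$\ell(x^*;T\xi)\le\rho^*+\lambda(\xi^*-\xi)+4\theta\sum_j|\mathcal B_j|w_jd_j+1\le\rho^*+\lambda(\xi^*-\xi)+2.\tag{13}$$

(d) *Descent.* A shift of $u_i$ by $s$, with $|s|\le h_j$, changes the density of $u_i+h_jV$ by a relative amount of at most $e^{|s|/h_j}-1\le2|s|/h_j$. The derivative of $\Phi(x;\cdot)$ with respect to $u_i$ therefore stays within $2|s|W_i/h_j$ of $-G_i$. So the $i$-th summand of $\Phi$ increases by at most $-sG_i+s^2W_i/h_j$.

Taking $u_i^+=u_i+h_jG_i/(2W_i)$ gives
$$\Phi(x;u^+,h)\le\Phi(x;z)-\sum_i\frac{h_jG_i^2}{4W_i}.$$
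Together with (9), (12) and (13) this proves (8). ∎

*A run at a given level.* We return to the proof of the theorem. Put
$$S=896\,\kappa\eta,\qquad F=6J+4S,\qquad Z=4F+12J\log(4r),$$
and fix a level $l\ge0$.

A run maintains a pair $(\bar x,\bar z)$ with $\bar z=(\bar u,\bar h)$. Initially $\bar z=T\xi^0$, where $\xi^0\in\mathcal Q$ has all $d_j=1/J$, and $\bar x$ is the answer to $f_{\bar z}$. Then $\Phi(\bar x;\bar z)\le3r$.

The run has $\lceil2\log(3r)\rceil$ phases. At the start of a phase set $\omega_j=2\kappa\bar h_j/\theta$, and start the rule of Lemma 15 afresh with these weights. Then apply Lemma 12 repeatedly, each time to the current proposal $\xi$ of the rule.

- If $\Phi(x;u^+,h)\le(1-\alpha)\Phi(\bar x;\bar z)+\alpha(l+4)$, the step is *serious*. Replace $(\bar x,\bar z)$ by $(x,(u^+,h))$.
- Otherwise it is a *null* step. Pass $\lambda$ to the rule, which makes a new proposal.

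A phase ends after $\eta$ serious steps. The run is aborted if a phase has more than $Z$ null steps, or if the rule becomes undefined.

Since $(1-\alpha)^\eta\le e^{-1/2}$, a completed run ends with
$$\rho(Y_{\bar x})\le\Phi(\bar x;\bar z)\le l+5.\tag{14}$$

*A run with $l\ge\rho^*$ is completed.* We show by induction that each phase starts with
$$\sum_jd_j^*/\omega_j\le F.\tag{15}$$
For the first phase the sum is at most $J$.

Suppose that (15) holds at the start of a phase. Every call in that phase has
$$h_j\ge(1-\alpha)^\eta\,\frac{\theta\omega_j}{2\kappa}\ge\frac{\omega_j}{16\kappa\eta}.$$
In a null step, (8) and $l\ge\rho^*$ therefore give
$$\lambda(\xi^*-\xi)\ \ge\ 2+\sum_i\frac{h_j\gamma_i^2}{112\,\alpha w_j}\ \ge\ 2+\frac1S\sum_i\omega_j|\mathcal B_j|\gamma_i^2 .$$
The hypotheses of Lemma 15 are thus met. The rule stays defined, there are at most $Z$ null steps, and every proposal satisfies $\sum_jd_j^*/d_j\le F$. The weights of the next phase are a convex combination of $\omega$ and the vectors $(d_j)$ of these proposals. By convexity of $t\mapsto1/t$, they satisfy (15) again.

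*Bisection.* An aborted run shows that $l<\rho^*$, and we know that $0\le\rho^*\le r$. Bisection over the integers therefore finds, in $O(\log r)$ runs, a completed level $l$ with $l-1<\rho^*$. By (14) its decision satisfies $\rho(Y_{\bar x})\le\rho^*+6$. The method does not depend on $x^*$, so this holds for every $x^*\in\mathbb X$.

Finally, $J$ and $S$ are $O(n\log r)$, so a phase makes $\eta+Z+1=O(n\log^2r)$ calls at most. There are $O(\log r)$ phases in each of $O(\log r)$ runs. The total is $O(n\log^4r)$. ∎

## 5 Implications for Stochastic Optimization

Corollary 10 reduces the cost of the outer search to a question about approximating one concave function.

### Rates

For the usual smooth spectra the exponent is always the same.

**Corollary 13.** Let $\sigma\in L^p$ for some $p>1$. Then, as $\varepsilon\to0$,
$$N_\sigma(\varepsilon)=O\big(\varepsilon^{-1/3}\log^4(1/\varepsilon)\big).$$
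If moreover $\sigma'>0$ on a set of positive measure, then
$$N_\sigma(\varepsilon)=\Omega\big(\varepsilon^{-1/3}\log^{-1/3}(1/\varepsilon)\big).$$
The constants depend on $\sigma$.

*Proof.* Put $a=1-1/p$. Then $g'(t)\le\|\sigma\|_p\,t^{-1/p}$ and $g(t)\le\|\sigma\|_p\,t^a$. The gap on an interval is at most its length times the oscillation of $g'$ in its interior. So $[2^{-i},2^{1-i}]$ can be divided into at most $2m_i$ intervals of gap at most $\|\sigma\|_p2^{-ia}/m_i^2$.

Take $m_i=\lceil m2^{-ia/2}\rceil$ for $1\le i\le i_0=\lceil(2/a)\log_2m\rceil$, and add the interval $[0,2^{-i_0}]$. This gives $O(m)$ intervals of gap $O(m^{-2})$. Hence $\Delta_m=O(m^{-2})$ and $n_\sigma(\varepsilon)=O(\varepsilon^{-1/3})$, and Corollary 10 gives the first claim.

For the second claim, let $-g''\ge c>0$ on a set $E$ of positive measure. Any division of $[0,1]$ into $m$ intervals contains an interval $I$ with $|I\cap E|\ge|E|/m$. The gap on $I$ is at least
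$$\frac c2\int_{I\cap E}\operatorname{dist}(t,\partial I)\,dt\ \ge\ \frac{c\,|E|^2}{8m^2}.$$
Thus $\Delta_m=\Omega(m^{-2})$ by Remark 6. Theorem 7 now gives $N^3\log(8N)=\Omega(1/\varepsilon)$ for $N=N_\sigma(\varepsilon)$. ∎

The corollary covers the Gini spectrum $2u$ and the exponential spectra. It also covers the unbounded spectra of the Wang and proportional hazard transforms.

Singular spectra can have other exponents. Let $\sigma$ be twice the Cantor function. On each of the $2^k$ intervals of the $k$-th generation, $g$ has gap $c\,6^{-k}$ for a fixed $c>0$, and between these intervals $g$ is affine. A division of $[0,1]$ into $2^k$ parts leaves one of them uncut. Remark 6 gives
$$\Delta_{2^{k+1}}\le c\,6^{-k}\le2\Delta_{2^k}.$$
Up to logarithmic factors, the number of inner problems is therefore $\varepsilon^{-\log2/\log12}$.

### Implementation

The bounds count exact solutions of inner problems. Between calls the method computes centroids of log-concave densities, and we make no claim about the arithmetic cost of this work. That work involves the program only through the laws of the returned losses, so the count is most relevant when the inner problem is expensive.

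The lower bound holds even if the method knows the loss function $x\mapsto Y_x$, since only the feasible set is hidden in its proof. It does not cover randomized methods, or methods that can inspect the constraints directly.

## 6 Summary

The infimum representation reduces spectral risk minimization to a search over disutility functions. For convex programs with losses in $[0,1]$ and spectra in $L^p$, $p>1$, the deterministic cost of this search is the least $m$ with $\Delta_m\le m\varepsilon$, up to logarithmic factors. For the usual smooth spectra this is $\varepsilon^{-1/3}$ inner problems, compared with $\varepsilon^{-1/2}$ for step approximation followed by cutting planes.

## Appendix

The first lemma is used in the lower bound.

**Lemma 14.** Let $\varphi:\mathbb R\to\mathbb R$ be convex, $U$ uniform on $[-1,1]$, $c>0$ and $0<\delta<1$. Suppose that $(v,s)$ minimizes
$$\psi(v,s)=\mathbb E\varphi(v+sU)-cs$$
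over the triangle $\{s\ge\delta,\ |v|+s\le1\}$. Then every $(v',s')$ in the triangle satisfies
$$\psi(v',s')-\psi(v,s)\ge\frac{c\,r^2}{8s+2r},\qquad r=(|v'-v|-|s'-s|)_+ .$$

*Proof.* The function $H(v,s)=\mathbb E\varphi(v+sU)$ is convex and differentiable for $s>0$. Let $D$ be the excess of $H(v',s')$ over the tangent plane at $(v,s)$. We claim that
$$D\ge\partial_sH(v,s)\,\frac{r^2}{8s+2r}.\tag{16}$$
Both sides are linear in $\varphi$ and vanish for affine $\varphi$. It is therefore enough to take $\varphi(y)=(y-y_0)_+$, where $y_0=v+su_0$. Then $\partial_sH=(1-u_0^2)_+/4$, and we may assume $|u_0|<1$ and $r>0$.

Put $X=v+sU$ and $X'=v'+s'U$. The number $D$ is the expectation of $|X'-y_0|$ over the event that $y_0$ separates $X$ from $X'$. By symmetry let $v'>v$, so that $X'\ge X+r$. On the event $y_0-r/2\le X<y_0$ we have $X'-y_0\ge r/2$. This event has probability
$$\min\Big\{\frac r{4s},\frac{1+u_0}2\Big\}\ge\frac{1-u_0^2}4\cdot\frac r{4s+r},$$
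which proves (16).

Let $\mu_\pm\ge0$ be the multipliers of the constraints $\pm v+s\le1$ at the minimizer. The optimality conditions give $\partial_sH+\mu_++\mu_-\ge c$ and
$$\psi(v',s')-\psi(v,s)\ge D+\mu_+(1-v'-s')+\mu_-(1+v'-s').$$
If $\mu_\pm>0$, then $\pm v+s=1$, so the corresponding bracket is at least $r$. Since $r\ge r^2/(8s+2r)$, the assertion follows from (16). ∎

The second lemma is used in the upper bound. It relies on three known facts.

- **(P)** Marginals of log-concave functions are log-concave [16].
- **(G)** A half-space whose boundary contains the centroid of a log-concave density carries at most the fraction $1-1/e$ of its mass (Grünbaum's inequality, see [8]).
- **(W)** For a nonempty compact convex $C\subset\mathbb R^r$ and a standard Gaussian vector $\Gamma$, the Wills functional satisfies
$$1\le(2\pi)^{-r/2}\int e^{-\operatorname{dist}(q,C)^2/2}\,dq\le\exp\Big(\mathbb E\max_{q\in C}\,\Gamma\cdot q\Big)$$
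(see [10, 19], and also [12]).

**Lemma 15.** Let $\mathcal Q$, $\mathcal B_j$ and $d_j$ be as in Section 4. Let $S>0$, $F=6J+4S$ and $\omega\in(0,\infty)^J$. Suppose that an unknown point $\xi^*\in\mathcal Q$ satisfies $\sum_jd_j^*/\omega_j\le F$.

In each round a point $\xi\in\mathcal Q$ is proposed, and a linear form $\lambda$ is received that satisfies $|\lambda|\le2r$ on $\mathcal Q$ and
$$\lambda(\xi^*-\xi)\ge2+\|\gamma\|_*^2,\qquad\|\gamma\|_*^2:=\frac1S\sum_i\omega_j|\mathcal B_j|\gamma_i^2 .$$
Here $\gamma_i$ is the coefficient of $q_i$ in $\lambda$. There is a deterministic rule for the proposals such that

1. every proposal has all $d_j>0$ and $\sum_jd_j^*/d_j\le F$;
2. at most $4F+12J\log(4r)$ forms can be received.

*Proof.* Write $\xi=(y,q)$, where $y\in\mathbb R^{2J}$ collects the $a_j$ and $b_j$. Give the $q$-space the Euclidean norm
$$\|q\|^2=\sum_i\frac{S\,q_i^2}{\omega_j|\mathcal B_j|},$$
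whose dual norm is $\|\cdot\|_*$. Normalize Lebesgue measure on this space so that $\int e^{-\|q\|^2/2}dq=1$.

*The rule.* Let $K\subset\mathcal Q$ be compact and convex, with fibers $K_y=\{q:(y,q)\in K\}$ and projection $\pi K=\{y:K_y\ne\emptyset\}$. Define
$$\mu_K(y,q)=\prod_jd_j(y)\cdot e^{-\operatorname{dist}(q,K_y)^2/2}\qquad(y\in\pi K,\ q\in\mathbb R^r),$$
and $\mu_K=0$ elsewhere. This function is log-concave. Denote its integral by $|\mu_K|$.

Start with $K=K_0=\{\xi\in\mathcal Q:\sum_jd_j/\omega_j\le F\}$. Propose the centroid $\xi$ of $\mu_K$. On receiving $\lambda$, replace $K$ by
$$K'=K\cap\{\xi':\ \lambda(\xi'-\xi)\ge1+\|\gamma\|_*^2\}.$$
The rule is defined as long as $K$ has interior points. Under the hypotheses this is always so, because $K_0$ has interior points and every cut preserves the inclusion
$$\xi^*+\frac1{4r}(K_0-\xi^*)\subset K.\tag{17}$$

The centroid lies in $K$. Indeed, let $\Pi$ be the projection onto $K_y$. The gradient of $\mu_K$ with respect to $q$ is $(\Pi q-q)\mu_K$, and its integral over $q$ vanishes. So the conditional mean of $q$ given $y$ equals that of $\Pi q$, which lies in $K_y$. Also $d_j>0$ almost everywhere under $\mu_K$, and hence at the centroid.

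*The fibers.* Let $\mathcal W(y)=\int e^{-\operatorname{dist}(q,K_y)^2/2}dq$. This function is log-concave by (P).

In block $j$, the coordinates of a point of $K_y$ increase within an interval of length $d_j$. The expected maximum of the partial sums of $|\mathcal B_j|$ standard Gaussian variables is at most $\sqrt{|\mathcal B_j|}$, by comparison with Brownian motion. So (W), the Cauchy–Schwarz inequality and $\sum_j d_j\le1$ give
$$0\le\log\mathcal W(y)\le\sqrt S\sum_j\frac{d_j}{\sqrt{\omega_j}}\le\sqrt{SF}\le\frac F2\qquad(y\in\pi K).\tag{18}$$

*First assertion.* For $0<t<1$ the map $y\mapsto y_t=(1-t)y+ty^*$ sends $\pi K$ into itself and has Jacobian $(1-t)^{2J}$. Log-concavity and (18) give $\mathcal W(y_t)\ge e^{-tF/2}\,\mathcal W(y)$. Moreover,
$$\prod_jd_j(y_t)\ge(1-t)^J\prod_jd_j(y)\cdot\Big(1+t\sum_j\frac{d_j^*}{d_j(y)}\Big).$$
Integrate over $\pi K$, and write $\mathbb E_K$ for the mean under $\mu_K/|\mu_K|$. We obtain
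$$1\ge(1-t)^{3J}e^{-tF/2}\Big(1+t\,\mathbb E_K\sum_j\frac{d_j^*}{d_j}\Big).$$
Letting $t\to0$ gives $\mathbb E_K\sum_jd_j^*/d_j\le3J+F/2\le F$. By Jensen's inequality the same bound holds at the centroid.

*Second assertion.* Let $H=\{\xi':\lambda(\xi'-\xi)\ge0\}$. Since $\mu_{K'}\le\mu_K$, fact (G) gives
$$\int_H\mu_{K'}\le(1-e^{-1})\,|\mu_K| .$$
If $\gamma=0$, then $\mu_{K'}$ vanishes outside $H$. Otherwise let $\nu$ be the unit vector with $\gamma\cdot\nu=\|\gamma\|_*$. For $(y,q)\notin H$ and $q'\in K'_y$ we have
$$\gamma\cdot(q'-q)\ge1+\|\gamma\|_*^2\ge2\|\gamma\|_* .$$
The component of $q'-q$ along $\nu$ is thus at least $2$, so $\|q'-q-2\nu\|^2\le\|q'-q\|^2-4$. It follows that $\mu_{K'}(y,q)\le e^{-2}\mu_{K'}(y,q+2\nu)$ outside $H$.

In both cases at most the fraction $e^{-2}$ of $|\mu_{K'}|$ lies outside $H$. Therefore
$$|\mu_{K'}|\le\frac{1-e^{-1}}{1-e^{-2}}\,|\mu_K|\le\frac34\,|\mu_K| .$$
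On the other hand, (17) and (18) give, at all times,
$$|\mu_K|\ge(4r)^{-3J}\int_{\pi K_0}\prod_jd_j(y)\,dy\ge(4r)^{-3J}e^{-F/2}\,|\mu_{K_0}| .$$
The number of cuts is thus at most $\big(F/2+3J\log(4r)\big)/\log(4/3)$, which is less than $4F+12J\log(4r)$. ∎
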